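# Signed Boosting Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting variational inference refines an initial approximation by adding mixture components, so that more computation buys more accuracy. We determine this tradeoff for smooth, strongly log-concave targets in $d$ dimensions. With nonnegative weights it is very poor: there are targets with condition number arbitrarily close to one, already within constant Hellinger distance of a Gaussian, on which no mixture of $d^{(1/4-o(1))d}$ Gaussians improves on that one Gaussian. This refutes the dimension-independent rate claimed for universal boosting variational inference. We then develop *signed boosting variational inference* (SBVI), which approximates the square root of the target with weights of either sign. Starting from Hellinger affinity $e^{-D}$, $1\le D\le d$, it reaches error $\epsilon$ with $\exp(O(k\log(e+d/k)))$ components, where $k=\sqrt d\,(\sqrt D+1/\epsilon)$. It runs in time polynomial in this number and needs no gradients, normalization constant, or nonconvex optimization. For all sufficiently small $\epsilon\ge d^{-1/2}$ we prove a matching lower bound for linear combinations of mean-field components. For fixed $D$ and $\epsilon$ the size is $d^{\Theta(\sqrt d)}$, and no variational family, including those built from neural networks, does more than polynomially better.

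## 1 Introduction

Markov chain Monte Carlo (MCMC) and variational inference (VI) respond differently to a larger computational budget. A Markov chain becomes more accurate as it runs, and for smooth, strongly log-concave posteriors about $\sqrt d$ gradient evaluations give an accurate sample [1]. VI returns an explicit density that can be stored, evaluated and reused, but its accuracy is capped once the variational family is fixed.

Boosting [2, 3] removes the cap by growing a mixture one component at a time. Its analyses in Kullback–Leibler (KL) divergence involve curvature constants that can be very large or infinite [4, 5, 6]. Campbell and Li [7] proposed to boost the square root of the density instead, which places the problem in a Hilbert space. For the resulting method, universal boosting variational inference (UBVI), they state an $O(1/N)$ rate whose constant is controlled by the quality of the first component alone. Their result raises the basic question about boosting: if standard VI gives a weak approximation, how many components are needed for a strong one?

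In this paper we answer that question for smooth, strongly log-concave targets. The rate stated in [7] does not hold; the true worst case for UBVI is $d^{(1/4+o(1))d}$ iterations. However, the square-root geometry of [7] permits something that ordinary mixtures do not: the weights may be negative, and the square is still a density. Allowing this lowers the cost to $d^{\Theta(\sqrt d)}$, which is optimal up to a polynomial among all variational families. We obtain the dependence on both the initial and the final error, with matching lower bounds. The same algorithm converges for every target, and needs only polynomially many components in $d$ when the initial approximation has bounded Fisher divergence.

## 2 Background: boosting with nonnegative weights

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R^d)$. The affinity and Hellinger distance of two densities are
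$$A(p,q)=\int\sqrt{pq},\qquad H^2(p,q)=1-A(p,q).$$
As in the experiments of [7], let $\mathcal H$ be the square roots of Gaussian densities with diagonal covariance. If $g=\sum_{i=1}^N\lambda_ig_i$ is a unit-norm combination of square-root densities, we call $q=g^2$ a *squared mixture* with $N$ components. It is *nonnegative* if all $\lambda_i\ge0$, and *signed* if the weights are unrestricted.

UBVI approximates $f=\sqrt p$ with nonnegative weights. Given the iterate $\bar g_n$, with $\bar g_0=0$, it adds the $h\in\mathcal H$ that maximizes
$$\frac{\langle f-\langle f,\bar g_n\rangle\bar g_n,\;h\rangle}{\sqrt{1-\langle h,\bar g_n\rangle^2}},\tag{1}$$
and then reoptimizes all weights subject to nonnegativity.

We measure the difficulty of a target relative to an initial diagonal Gaussian approximation $\gamma$. After shifting and rescaling the coordinates, $\gamma=\mathcal N(0,I)$. For $\kappa>1$ and $D\ge1$, let $\mathcal P_d(\kappa,D)$ be the set of densities $p\propto e^{-V}$ such that $\nabla V$ is Lipschitz and
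$$\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I\ \text{ a.e.},\qquad A(p,\gamma)\ge e^{-D}.$$
This covers every target with $\mu I\preceq\nabla^2V\preceq\kappa\mu I$. Indeed, the Gaussian $\gamma$ centred at the mode with precision $\kappa\mu I$ satisfies $p\ge\kappa^{-d/2}\gamma$, so any $D\ge\frac d4\log\kappa$ is admissible. A better initial fit gives a smaller $D$.

Nonnegative weights can prevent any progress for a superexponential number of iterations (Proposition 1). They can also force exponentially many components where boundedly many signed ones suffice (Proposition 2). Both lower bounds allow arbitrary means and full covariance matrices.

**Proposition 1.** *Fix $\kappa>1$ and let $d\to\infty$.*

*(i) There are $p_d\in\mathcal P_d(\kappa,1)$ such that $A(p_d,\gamma)\to e^{-1/8}$ and $\sup_qA(p_d,q)\to e^{-1/8}$. The supremum is over all mixtures and all nonnegative squared mixtures of at most $(\sqrt d/\log^3d)^{d/2}$ Gaussians.*

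*(ii) Fix $D$ and $\epsilon\in(0,1)$. Suppose (1) is maximized exactly in the first iteration and within a factor of two afterwards. Then UBVI attains $H(p,q)\le\epsilon$ for every $p\in\mathcal P_d(\kappa,D)$ within $d^{d/4}e^{O(d)}$ iterations.*

**Proposition 2.** *Let $p(x)\propto\exp(-|x|^2/4-|x|^4/(8d))$. For each $\epsilon>0$ there is $N(\epsilon)$ such that, for all large $d$, a signed squared mixture of $N(\epsilon)$ isotropic Gaussians has Hellinger error at most $\epsilon$. There is a universal $c>0$ such that, for all large $d$, every mixture of at most $e^{cd}$ Gaussians has total variation error at least $0.07$.*

For the targets in Proposition 1(i), the convergence theorem of [7, Section 3.1] would give $H^2(p,q)\le3/(N-1)$, whereas the error stays near $1-e^{-1/8}\approx0.117$. The gap in that proof is in the descent lemma. There, an approximation error $\nu$ is taken to be least favourable when it points against the target. It is in fact least favourable when it points against the current residual, which it can cancel entirely.

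## 3 Signed boosting variational inference (SBVI)

### 3.1 Algorithm and convergence guarantee

Algorithm 1 keeps the square-root representation of UBVI and replaces the constrained weight update by ridge regression. Each component search starts from a small random translate of $\gamma$. Any optimizer that does not worsen its starting point may follow, and the search may also be skipped.

> **Algorithm 1** (SBVI). Input: $f\propto\sqrt p$, a size $N$, and $\rho\in(0,1]$.
>
> 1. Set $\bar g_0=0$. For $n=1,\dots,N$, perform steps 2–4.
> 2. Draw $v$ uniformly from the unit sphere and, independently, $t\sim\mathcal N(0,2)$. Let $h_n=\sqrt{\mathcal N(tv,I)}$.
> 3. Choose any $g_n\in\mathcal H$ with $|\langle f-\bar g_{n-1},g_n\rangle|\ge|\langle f-\bar g_{n-1},h_n\rangle|$.
> 4. With $Z_{ij}=\langle g_i,g_j\rangle$ and $b_i=\langle f,g_i\rangle$ for $i,j\le n$, set $\lambda=(Z+\rho I)^{-1}b$ and $\bar g_n=\sum_i\lambda_ig_i$.
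> 5. Return $q=\bar g_N^2/\|\bar g_N\|^2$ (or $\gamma$ if $\bar g_N=0$).

Rescaling $f$ only rescales $\bar g_n$, so the normalization of $p$ is not needed. The matrix $Z$ and the moments and marginals of $q$ have closed forms, and $q$ can be sampled one coordinate at a time from its conditionals [9]. As in [7], $b_i$ can be estimated by averaging $f/g_i$ over draws from $g_i^2$.

Our first guarantee holds for every target. Let $\Pi_j$ be the orthogonal projection onto the functions $P\sqrt\gamma$ with $P$ a polynomial of degree at most $j$. With $f=\sqrt p$, define
$$T_j=\|f-\Pi_jf\|,\qquad M_j=5\cdot10^j\binom{d+j}{j}.$$

**Theorem 3.** *For every density $p$ and every $j\ge0$, the output of SBVI satisfies*
$$\mathbb E\,H^2(p,q)\le T_j^2+3\,(M_j^2/N)^{1/3}.$$
*If $g_n=h_n$ for all $n$ and each $b_i$ is estimated from $S$ draws, the bound increases by at most $N/(4\rho S)$.*

Since $T_j\to0$, SBVI converges for every target. Moreover $T_j^2\le\mathcal I/(4j)$ by (2) below, where $\mathcal I=4\int|\nabla\sqrt{p/\gamma}|^2d\gamma$ is the Fisher divergence of the initial fit. Thus, for bounded $\mathcal I$ and fixed accuracy, polynomially many components in $d$ suffice, with no log-concavity assumption. The target of Proposition 2 is an example.

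The main result needs only the initial affinity. Define
$$k=\sqrt{d+D}\,\big(\sqrt D+1/\epsilon\big),\qquad L(x)=x\log(e+d/x).$$
The function $L$ is increasing, and $L(ax)\le aL(x)$ for $a\ge1$.

**Theorem 4.** *There is $C_\kappa$, depending only on $\kappa$, such that for every $p\in\mathcal P_d(\kappa,D)$ and $\epsilon\in(0,1)$, SBVI with*
$$N=\lceil\exp(C_\kappa L(k))\rceil$$
*attains $\mathbb E H^2(p,q)\le\epsilon^2$. This can be done with $N^{O(1)}$ evaluations of the unnormalized target and $N^{O(1)}$ elementary operations.*

For fixed $D$ and $\epsilon$ this is $d^{O(\sqrt d)}$ components. Even without a good initial fit, every strongly log-concave target of bounded condition number is approximated to error $d^{-1/2}$ with $e^{O(d)}$ components. By Proposition 1, nonnegative weights cannot achieve even a small constant error at that size.

Squares of signed expansions have been used before, in positive semidefinite models [8], subtractive mixtures [9, 10], squared tensor trains [11], and the orthogonal expansions of EigenVI [12]. The separations in [9, 10] concern exact representation by circuits. Proposition 2 is a log-concave, high-dimensional version of the ring example in [9], with a lower bound that tolerates constant error. Rates such as those of [8], or of [13] for ordinary Gaussian mixtures, treat the dimension as fixed. Our descent argument follows the theory of greedy approximation [14, 15], and when the search in step 3 is skipped, SBVI is a random feature regression [16]. To our knowledge, the optimal dependence on dimension in Theorem 4 and the lower bounds of Section 4 are new.

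### 3.2 Weak learning and Hermite degree

The proofs, given in Appendix A.1, rest on two lemmas. The first says that a random translate of $\sqrt\gamma$ correlates with any residual that has a low-degree part.

**Lemma 5.** *Let $h$ be drawn as in step 2. For every $R\in L^2(\mathbb R^d)$ and $j\ge0$,*
$$\|\Pi_jR\|^2\le M_j\,\|R\|\,\big(\mathbb E\langle R,h\rangle^2\big)^{1/2}.$$

The lemma does not control the sign of the correlation, which is why signed weights are needed. Its proof uses the Bargmann transform [17]. Related decompositions into translated Gaussians are used in quantum optics [18].

The second lemma shows that low degrees suffice. Let $\phi_\alpha$ be the Hermite polynomials, orthonormal in $L^2(\gamma)$. Define a random degree $K$ by
$$\Pr(K=j)=\sum_{|\alpha|=j}\langle f,\phi_\alpha\sqrt\gamma\rangle^2,$$
so that $T_j^2=\Pr(K>j)$. With $F=\sqrt{p/\gamma}$, termwise differentiation of the Hermite expansion gives
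$$\mathbb EK=\int|\nabla F|^2d\gamma=\mathcal I/4,\qquad\mathbb EK(K-1)=\int\|\nabla^2F\|_{\mathrm F}^2\,d\gamma.\tag{2}$$

**Lemma 6.** *If $p\in\mathcal P_d(\kappa,D)$, then*
$$\mathbb EK\le14\kappa^3\sqrt{D(d+D)},\qquad\operatorname{Var}K\le43\kappa^6(d+D).$$

Degree $\sqrt d$ also appears, for a different reason, in the work of Klivans, O'Donnell and Servedio [19] on learning convex sets under the Gaussian measure.

## 4 Optimality of the computation/quality tradeoff

We compare SBVI with two classes of competitors. The first consists of densities that are linear combinations of product functions $\prod_ia_i(x_i)$, with arbitrary real factors and coefficients. It contains all mean-field mixtures, parametric or not. The output of SBVI is such a combination with at most $N^2$ terms.

The second is an arbitrary family $\mathcal Q$ of densities. We measure its size by $\operatorname{vc}(\mathcal Q)$, the Vapnik–Chervonenkis dimension of the sets $\{q>t\gamma\}$ for $q\in\mathcal Q$ and $t>0$. Suppose the members of $\mathcal Q$ can be evaluated up to normalization by a program using arithmetic, comparisons and exponentials. Then $\operatorname{vc}(\mathcal Q)$ is bounded by a fixed polynomial in $d$, the number of real parameters, and the number of operations [20; 21, Theorem 8.14]. This includes full-covariance mixtures, and energy-based models and affine coupling flows with ReLU or sigmoid networks.

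**Theorem 7.** *Fix $\kappa>1$. There are $c,\epsilon_0,d_0>0$, depending only on $\kappa$, such that the following hold for $d\ge d_0$, $1\le D\le d$ and $d^{-1/2}\le\epsilon\le\epsilon_0$.*

*(i) Some $p\in\mathcal P_d(\kappa,D)$ has $H(p,q)>\epsilon$ for every density $q$ that is a linear combination of at most $\exp(cL(k))$ product functions.*

*(ii) If every $p\in\mathcal P_d(\kappa,1)$ is within Hellinger distance $\epsilon$ of some member of $\mathcal Q$, then $\operatorname{vc}(\mathcal Q)\ge\exp(cL(\sqrt d/\epsilon))$.*

Part (i) matches Theorem 4 in $d$, $D$ and $\epsilon$ simultaneously, up to the constant in the exponent. Part (ii) extends this optimality to all families when $D=O(\epsilon^{-2})$. For larger $D$ we do not claim optimality outside the first class. For fixed $D$ and small fixed $\epsilon$, the results are as follows.

| Approximation | Worst-case size |
|---|---|
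| Gaussian mixtures, however fitted | at least $d^{(1/4-o(1))d}$ |
| UBVI | $d^{(1/4+o(1))d}$ |
| SBVI | $d^{\Theta(\sqrt d)}$ |
| Any variational family | at least $d^{\Omega(\sqrt d)}$ |

The proof, given in Appendices A.2 and A.3, has three steps. We first perturb $|x|^2/2$ by a Gaussian random field, at the highest frequency compatible with a bounded Hessian. The field has nearly independent signs on a very large random grid, so counting sign patterns, as in [22], gives the dependence on $\epsilon$. Finally, we take independent copies of the target and use a discrepancy argument in the style of communication complexity [23, 24] to obtain the dependence on $D$.

## 5 Conclusion

This paper determined the cost of boosting a weak variational approximation of a well-conditioned log-concave target into a strong one. The square-root geometry of Campbell and Li attains the optimal cost once its weights are allowed to be negative, and it then needs no global optimization. That cost is still superpolynomial in the worst case, so no variational family matches the dimension dependence of MCMC on this class. Our results are theoretical, and we have not optimized constants or run experiments. It remains to find the best practical rule for step 3, and to determine whether full-covariance components improve the dependence on $D$.

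## A Proofs

Throughout, $f=\sqrt p$ has unit norm and $\zeta$ is a standard normal variable. For every $g\ne0$,
$$H^2\big(p,g^2/\|g\|^2\big)=1-\frac{\langle f,|g|\rangle}{\|g\|}\le1-\frac{\langle f,g\rangle^2}{\|g\|^2}\le\|f-g\|^2.\tag{3}$$

### A.1 Convergence of Algorithm 1

**Proof of Lemma 5.** By homogeneity, assume $\|R\|=1$. Let $R_\alpha=\langle R,\phi_\alpha\sqrt\gamma\rangle$ and $B_i(a)=\sum_{|\alpha|=i}R_\alpha a^\alpha/\sqrt{\alpha!}$. Fix a unit vector $v$. By the generating function of the Hermite polynomials,
$$B(z):=\int R(x)\sqrt{\gamma(x)}\,e^{z\,v\cdot x-z^2/2}\,dx=\sum_{i\ge0}B_i(v)z^i,\qquad z\in\mathbb C.$$
This function is entire, and Cauchy–Schwarz gives $|B(z)|\le e^{|z|^2/2}$. Put $w(z)=e^{-z^2}B(z)$ and $\Psi(y)=\int_{\mathbb R}|w(t+\mathrm iy)|^2dt$. Since $|w(t+\mathrm iy)|^2\le e^{-t^2+3y^2}$, we have $\Psi(y)\le\sqrt\pi e^{3y^2}$.

For real $t$, the square root of $\mathcal N(2tv,I)$ is $\sqrt\gamma\,e^{tv\cdot x-t^2}$. Hence $w(t)=e^{-t^2/2}\langle R,\sqrt{\mathcal N(2tv,I)}\rangle$, and
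$$\Psi(0)=\sqrt\pi\,\beta_v^2,\qquad\beta_v^2:=\mathbb E\big[\langle R,h\rangle^2\mid v\big].$$
Shifting the contour and applying Plancherel's theorem gives $\Psi(y)=\int|\hat w(\omega)|^2e^{-2\omega y}d\omega$. By Cauchy–Schwarz,
$$\Psi(y)\le\sqrt{\Psi(0)\Psi(2y)}\le\sqrt\pi\,\beta_v\,e^{6y^2}.$$
For $z=t+\mathrm iy$ we have $|B(z)|^2e^{-5|z|^2}\le|w(z)|^2e^{-7y^2}$. Integrating over the plane, and using the orthogonality of the monomials $z^i$, yields
$$\sum_{i\ge0}\frac{i!}{5^{i+1}}B_i(v)^2\le\beta_v.\tag{4}$$

The monomial $x^\alpha/\sqrt{\alpha!}$ equals $\phi_\alpha(x)$ plus terms of lower degree. So for $X\sim\gamma$,
$$\sum_{|\alpha|=i}R_\alpha^2\le\mathbb EB_i(X)^2=\mathbb E|X|^{2i}\;\mathbb EB_i(v)^2\le2^i\,i!\binom{d+i}{i}\mathbb EB_i(v)^2,$$
where we used $\mathbb E|X|^{2i}=d(d+2)\cdots(d+2i-2)$. Summing over $i\le j$ and applying (4) gives $\|\Pi_jR\|^2\le M_j\mathbb E\beta_v\le M_j(\mathbb E\beta_v^2)^{1/2}$. ∎

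**Proof of Theorem 3.** Let $R_n=f-\bar g_n$ and
$$\Lambda_n=\min_{\lambda\in\mathbb R^n}\Big\|f-\sum_{i\le n}\lambda_ig_i\Big\|^2+\rho|\lambda|^2.$$
Step 4 computes the minimizer, so $\|R_n\|^2\le\Lambda_n\le1$. The normal equations $\langle R_n,g_i\rangle=\rho\lambda_i$ imply $\Lambda_n=\langle R_n,f\rangle$. Therefore
$$\Lambda_n\le\|\Pi_jR_n\|+T_j\|R_n\|\le\|\Pi_jR_n\|+\tfrac12T_j^2+\tfrac12\Lambda_n,$$
that is, $\|\Pi_jR_n\|\ge\frac12(\Lambda_n-T_j^2)$. Optimizing only the new weight shows that
$$\Lambda_{n+1}\le\Lambda_n-\frac{\langle R_n,g_{n+1}\rangle^2}{1+\rho}\le\Lambda_n-\tfrac12\langle R_n,h_{n+1}\rangle^2.$$
Let $e_n=\mathbb E\Lambda_n-T_j^2$. Lemma 5, applied conditionally on the past, and Jensen's inequality give
$$e_{n+1}\le e_n-\frac{(e_n)_+^4}{32M_j^2}.$$
If $e_N>0$, then all earlier $e_n$ are positive, and convexity of $x^{-3}$ gives $e_{n+1}^{-3}\ge e_n^{-3}+3/(32M_j^2)$. In either case $e_N\le3(M_j^2/N)^{1/3}$. The first claim follows from (3).

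For the second claim, condition on the components. The estimate $\hat b_i$ is unbiased with variance at most $1/S$, because $\int(f/g_i)^2g_i^2=1$. The resulting change in $\bar g_N$ has mean zero and squared norm
$$(\hat b-b)^T(Z+\rho I)^{-1}Z(Z+\rho I)^{-1}(\hat b-b)\le|\hat b-b|^2/(4\rho).$$
Thus $\mathbb E\|f-\bar g_N\|^2$ increases by at most $N/(4\rho S)$. ∎

**Proof of Lemma 6.** Let $r=\log(p/\gamma)$, so that $\|\nabla^2r\|_{\mathrm{op}}\le\kappa$ and $\mathcal I=\mathbb E_p|\nabla r|^2$. Since $\nabla^2V\succeq\kappa^{-1}I$, the density $p$ satisfies the Poincaré and Talagrand inequalities [25]:
$$\operatorname{Var}_p\varphi\le\kappa\,\mathbb E_p|\nabla\varphi|^2,\qquad W_2^2(\nu,p)\le2\kappa\,\mathrm{KL}(\nu\|p).$$

*Mean.* Let $\nu=\sqrt{p\gamma}/A(p,\gamma)$. Then
$$\mathrm{KL}(\nu\|\gamma)+\mathrm{KL}(\nu\|p)=-2\log A(p,\gamma)\le2D.$$
Put $\psi=\log(\nu/\gamma)=r/2+\text{const}$ and $J=\mathbb E_\nu|\nabla\psi|^2$. For $0<t\le1/(2\kappa)$, the map $x\mapsto x-t\nabla\psi(x)$ is a bi-Lipschitz bijection. Let $\nu_t$ be the image of $\nu$ under it. By change of variables,
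$$\mathrm{KL}(\nu_t\|\gamma)=\mathrm{KL}(\nu\|\gamma)+\mathbb E_\nu\Big[-t\,x\cdot\nabla\psi+\tfrac{t^2}2|\nabla\psi|^2-\log\det(I-t\nabla^2\psi)\Big].$$
We have $-\log(1-y)\le y+y^2$ for $|y|\le\frac12$, and integration by parts gives $\mathbb E_\nu[\Delta\psi-x\cdot\nabla\psi]=-J$. Since KL divergence is nonnegative,
$$0\le2D-\tfrac34tJ+t^2\kappa^2d.$$
Taking $t=(2\kappa)^{-1}\sqrt{D/(d+D)}$ yields $J\le6\kappa\sqrt{D(d+D)}$. As $\nabla r$ is $\kappa$-Lipschitz, an optimal coupling of $\nu$ and $p$ gives
$$\mathcal I\le2\mathbb E_\nu|\nabla r|^2+2\kappa^2W_2^2(\nu,p)\le8J+8\kappa^3D\le56\kappa^3\sqrt{D(d+D)}.$$
By (2), this is the claimed bound on $\mathbb EK$.

*Variance.* We have $\nabla^2F=(\frac12\nabla^2r+\frac14\nabla r\nabla r^T)F$, which lies in $L^2(\gamma)$ because $\nabla r$ grows at most linearly. By (2),
$$\operatorname{Var}K=\tfrac14\mathbb E_p\|\nabla^2r\|_{\mathrm F}^2+\tfrac14\mathbb E_p[\nabla r^T\nabla^2r\,\nabla r]+\tfrac1{16}\operatorname{Var}_p|\nabla r|^2+\tfrac14\mathcal I.$$
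The Poincaré inequality gives $\operatorname{Var}_p|\nabla r|^2\le4\kappa^3\mathcal I$. Hence $\operatorname{Var}K\le\frac14\kappa^2d+\frac34\kappa^3\mathcal I\le43\kappa^6(d+D)$. ∎

**Proof of Theorem 4.** Let $j=\lceil14\kappa^3k\rceil$. Lemma 6 and Chebyshev's inequality give $T_j^2\le\epsilon^2/4$. If $N\ge216M_j^2\epsilon^{-6}$, the bound of Theorem 3 is at most $3\epsilon^2/4$. This requirement on $N$ has the stated form, because $\log\binom{d+j}j\le2L(j)$ and $\log(1/\epsilon)\le k$.

For the computational claim, take $g_n=h_n$, $\rho=1$ and $S=\lceil N/\epsilon^2\rceil$. This adds at most $\epsilon^2/4$ to the error. Only the final weights are needed, so the cost is $NS$ evaluations and $O(NSd+N^2d+N^3)$ operations. Both $d$ and $1/\epsilon$ are at most $N$. ∎

### A.2 A random target

Let $\Gamma_j$, $j\ge0$, be independent tensors of order $j$ over $\mathbb R^d$ with independent standard normal entries. Define
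$$G_0(y)=e^{-|y|^2/2}\sum_{j\ge0}\frac{\langle\Gamma_j,y^{\otimes j}\rangle}{\sqrt{j!}}.$$
This is the smooth stationary Gaussian field with covariance $e^{-|y-y'|^2/2}$.

**Lemma 8.** *There is a universal $C_0\ge1$ such that, for each fixed $z$, the following holds with probability at least $1-e^{-7d}$: both $|G_0(z)|$ and $|\nabla G_0(z)|$ are at most $C_0\sqrt d$, and*
$$|G_0(y)-G_0(z)-\nabla G_0(z)\cdot(y-z)|\le\tfrac12C_0\sqrt d\,|y-z|^2\quad\text{for all }y.$$

*Proof.* By stationarity, take $z=0$. Unit vectors satisfy $|y^{\otimes j}-y'^{\otimes j}|^2\le j|y-y'|^2$. The Sudakov–Fernique inequality therefore gives $\mathbb E\sup_{|y|=1}\langle\Gamma_j,y^{\otimes j}\rangle\le\sqrt{jd}$. By Gaussian concentration, outside an event of probability $2\sum_je^{-8(j+1)d}\le e^{-7d}$,
$$\sup_{|y|=1}|\langle\Gamma_j,y^{\otimes j}\rangle|\le5\sqrt{(j+1)d}\quad\text{for all }j.$$
This bounds $G_0(0)=\Gamma_0$ and $\nabla G_0(0)=\Gamma_1$. For $|y|\le1$, it bounds the Taylor remainder by $O(\sqrt d\,|y|^2)$ term by term.

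For $a=|y|^2\ge1$, let $\pi_j(a)=e^{-a}a^j/j!$. Cauchy–Schwarz gives
$$|G_0(y)|\le5\sqrt d\sum_j\sqrt{(j+1)\pi_j(a)}\le5\sqrt d\Big(\sum_j(j+1)(j+a)^2\pi_j(a)\Big)^{1/2}\Big(\sum_j(j+a)^{-2}\Big)^{1/2}.$$
The last two sums are $O(a^3)$ and $O(1/a)$. So $|G_0(y)|=O(\sqrt d\,|y|^2)$, and the affine part obeys the same bound. ∎

Fix $\kappa>1$ and an amplitude $\eta\in[d^{-1/2},1]$. Set
$$\theta=\min\{1/16,\,1-1/\kappa\},\qquad s^2=\frac{\theta}{C_0\eta\sqrt d},\qquad\ell=s^2d,\qquad G(x)=G_0(sx).$$
Then $\theta\sqrt d/C_0\le\ell\le d/16$. In what follows, $o(1)$ refers to $d\to\infty$, uniformly in $\eta$.

**Lemma 9.** *With probability $1-o(1)$, there are a density $p=W\gamma\in\mathcal P_d(\kappa,1)$, a set $\mathcal G$ with $\gamma(\mathcal G)\ge1-e^{-6d}$, and a number $\Xi=e^{\eta^2/2}+o(1)$, such that $W=e^{-\eta G}/\Xi$ on $\mathcal G$ and*
$$\big\|\sqrt W-e^{-\eta G/2-\eta^2/4}\big\|_{L^2(\gamma)}=o(1),\qquad A(p,\gamma)=e^{-\eta^2/8}+o(1),\qquad\int W^2d\gamma\le3.$$

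*Proof.* Let $\mathcal G$ be the set of $z$ such that the conclusions of Lemma 8 hold at $sz$. By Markov's inequality, with probability $1-o(1)$ we have $0\in\mathcal G$ and $\gamma(\mathcal G^c)\le e^{-6d}$.

Let $P_z$ be the first-order Taylor polynomial of $\eta G$ at $z$. For $z\in\mathcal G$ we have $|\eta G(x)-P_z(x)|\le\frac\theta2|x-z|^2$ for all $x$. Hence
$$P_z(x)-P_{z'}(x)\le\tfrac\theta2\big(|x-z|^2+|x-z'|^2\big)\qquad(z,z'\in\mathcal G,\ x\in\mathbb R^d).$$
The extension theorem of Wells and Le Gruyer [26, 27] states that, under this condition, there is a function $u$ on $\mathbb R^d$ with $\theta$-Lipschitz gradient whose first-order Taylor polynomial at each $z\in\mathcal G$ is $P_z$. Define $\Xi=\int e^{-u}d\gamma$ and $W=e^{-u}/\Xi$. The potential $|x|^2/2+u$ has Hessian between $(1-\theta)I$ and $(1+\theta)I$, as required.

Since $0\in\mathcal G$, we have $|u(0)|\le C_0\sqrt d$ and $|\nabla u(0)|^2\le\theta C_0\sqrt d$. So $|u(x)|$ and $|\eta G(x)|$ are both at most $m(x)=2C_0\sqrt d+\theta|x|^2$. For large $d$ we have $\int e^{4m}d\gamma\le e^d$, and Cauchy–Schwarz gives
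$$\int_{\mathcal G^c}e^{2m}d\gamma\le e^{-2d}.\tag{5}$$

If $\zeta,\zeta'$ are jointly standard normal with correlation $\varrho\ge0$, the Hermite expansion gives $\operatorname{Cov}(\varphi(\zeta),\varphi(\zeta'))\le\varrho\operatorname{Var}\varphi(\zeta)$. Therefore
$$\operatorname{Var}\int\varphi(G)\,d\gamma\le(1+2s^2)^{-d/2}\operatorname{Var}\varphi(\zeta)=o(1)\operatorname{Var}\varphi(\zeta).\tag{6}$$
By (5) and (6), $\int e^{-au}d\gamma=e^{a^2\eta^2/2}+o(1)$ in probability for $a\in\{\frac12,1,2\}$. Together with (5), this proves the remaining claims. ∎

### A.3 Proof of the lower bounds

Split $x=(y,z)$ into two groups of at least $d/3$ coordinates each. An $n\times n$ *grid* is a set of points $(y_i,z_j)$, $i,j\le n$.

**Lemma 10.** *There are universal $c_0,c_1\in(0,1)$ with the following property. Let $n=\lfloor(d/\ell)^{c_0\ell}\rfloor$. Let $\mathcal F$ be a fixed class of measurable functions whose level sets $\{\Phi>t\}$, for $\Phi\in\mathcal F$ and $t>0$, cut out at most $e^{n^2/16}$ subsets of every $n\times n$ grid. With probability $1-o(1)$, the target of Lemma 9 satisfies*
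$$\|W-\Phi\|_{L^1(\gamma)}\ge c_1\eta\quad\text{for all }\Phi\in\mathcal F,$$
*and $H(p,\Phi\gamma)\ge c_1\eta$ for every $\Phi\in\mathcal F$ such that $\Phi\gamma$ is a density.*

*Proof.* Draw a grid with independent standard Gaussian $y_i$ and $z_j$, independently of $G$. Given the grid, the array $G(y_i,z_j)$ has covariance $C\otimes C'$, where $C_{ii'}=e^{-s^2|y_i-y_{i'}|^2/2}$ and $C'$ is defined likewise from the $z_j$.

*The array is nearly independent.* Let $\varrho_{ii'}$ be the cosine of the angle between $y_i$ and $y_{i'}$. For $i\ne i'$ and a universal $c>0$,
$$\Pr\big(|\varrho_{ii'}|>(\ell/d)^{1/4}\big)\le2e^{-\sqrt{\ell d}/6},\qquad\Pr(|y_i|^2<d/4)\le e^{-cd}.$$
Also $\log n\le c_0\sqrt{\ell d}\le c_0d$. So for small $c_0\le1/64$, none of these events occurs, with probability $1-o(1)$. Now expand
$$C_{ii'}=\sum_{j\ge0}\sqrt{\pi_j(s^2|y_i|^2)\,\pi_j(s^2|y_{i'}|^2)}\;\varrho_{ii'}^{\,j}.$$
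Each term is a positive semidefinite matrix. Consider the sum of the terms with $j\ge\ell/8$. Its diagonal entries are $1-o(1)$, because the Poisson means are at least $\ell/4$. Its other entries have absolute value at most $(\ell/d)^{\ell/32}=o(1/n)$. Thus $C\succeq(1-o(1))I$, and the same holds for $C'$ and $C\otimes C'$.

Since $C\otimes C'$ has unit diagonal, the array can be realized as the sum of independent $\mathcal N(0,1-o(1))$ entries and a centred Gaussian array with entrywise variance $o(1)$. Its signs therefore agree with independent fair signs, except on an expected fraction $o(1)$ of the grid.

*No level set predicts the signs.* By separability of $L^1(\gamma)$, it suffices to consider a countable dense collection of level sets. By Hoeffding's inequality, a fixed pattern differs from independent fair signs on fewer than $n^2/4$ points with probability at most $e^{-n^2/8}$. By a union bound, with probability $1-o(1)$ every level set differs from $\{G<0\}$ on at least a fifth of the grid. Hence, with probability $1-o(1)$ over $G$, this event has conditional probability at least $5/6$. Each grid point has law $\gamma$, so
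$$\gamma\big(\{\Phi>t\}\,\triangle\,\{G<0\}\big)\ge1/6\qquad\text{for all }\Phi\in\mathcal F,\ t>0.$$

*Conclusion.* Take $t=1/\Xi$. By (6), $\gamma(|G|<0.1)\le0.08$ with probability $1-o(1)$. Intersecting the symmetric difference with $\mathcal G\cap\{|G|\ge0.1\}$ leaves a set of measure at least $1/12$. On this set, $1/\Xi$ lies between $\Phi$ and $W=e^{-\eta G}/\Xi$. So $|W-\Phi|$ is at least a universal multiple of $\eta$ there, and so is $|\sqrt W-\sqrt\Phi|$ when $\Phi\ge0$. ∎

Say that $\Phi$ has *rank* at most $r$ if $\Phi=\sum_{i\le r}a_i(y)b_i(z)$. For large $d$, Lemma 10 applies to two classes.

- **The functions $q/\gamma$, $q\in\mathcal Q$, when $\operatorname{vc}(\mathcal Q)\le n$.** The Sauer–Shelah lemma bounds the number of patterns by $(n^2+1)^n$.
- **The functions of rank at most $r=\lfloor\sqrt n\rfloor$.** By Warren's theorem [28, 29], $a$ quadratic polynomials in $b\le a$ variables have at most $(16ea/b)^b$ sign patterns. Here $a=n^2$ and $b=2nr+1$, which gives $\exp(O(n^{3/2}\log n))$ patterns.

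If $q$ is a linear combination of $r$ product functions, then $q/\gamma$ has rank at most $r$ for every split of the coordinates.

**Proof of Theorem 7.** Let $\epsilon_0=\min\{c_1/2,1/3\}$, $k_1=\sqrt d/\epsilon$ and $k_2=\sqrt{dD}$. The constants $c_\kappa>0$ below depend only on $\kappa$.

*Dependence on $\epsilon$.* Apply Lemma 10 with $\eta=2\epsilon/c_1$. Then $\ell=\theta c_1k_1/(2C_0)$, so $\log n\ge c_\kappa L(k_1)$. The first class above gives (ii). The second gives (i) with $k_1$ in place of $k$. Since $k\le3\max\{k_1,k_2\}$, it remains to prove (i) with $k_2$ in place of $k$.

*A test function for one block.* Let $d_1$ and $m_0$ be large integers depending only on $\kappa$, and put $m=\lfloor D/d_1\rfloor$. If $m<m_0$, then $k_2=O_\kappa(k_1)$ and we are done. Otherwise let $d'=\lfloor d/m\rfloor\ge d_1$. Apply Lemma 10 in dimension $d'$, with $\eta=1$, to the functions of rank at most $\sqrt n$. This gives a target $p_1=W_1\gamma$, with $\log n\ge c_\kappa\sqrt{d'}\log d'$.

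View square-integrable functions of $(y,z)$ as integral operators between Gaussian $L^2$ spaces. Let $R=n^{1/5}$. If $\Phi$ has trace norm at most $R$, keeping its top $\lfloor\sqrt n\rfloor$ singular values changes it by at most $Rn^{-1/4}\le c_1/2$ in $L^2(\gamma)$. So $W_1$ has $L^1(\gamma)$ distance at least $c_1/2$ from the trace-norm ball of radius $R$. By the Hahn–Banach theorem, there is $\psi$ with $|\psi|\le1$ and $\mathbb E_{p_1}\psi-R\|\psi\|_{\mathrm{op}}\ge c_1/2$. In particular,
$$\mathbb E_{p_1}\psi\ge c_1/2,\qquad\|\psi\|_{\mathrm{op}}\le1/R.\tag{7}$$

*Independent copies.* Let $p$ be the product of $m$ copies of $p_1$, on blocks $x^{(1)},\dots,x^{(m)}$, with standard Gaussians on any remaining coordinates. Then $A(p,\gamma)\ge e^{-m}$, so $p\in\mathcal P_d(\kappa,D)$. Let $z$ collect the $z$-coordinates of all blocks, and let $y$ collect the rest.

Choose a universal $\delta\in(0,1)$ with $(e/\delta)^\delta\le e^{c_1^2/64}$, and take $d_1$ large enough that $R^{\delta/2}\ge18$. Let $q$ be a density of rank $r\le R^{\delta m/2}$. Let $E$ be the product set on which both marginal densities, of $y$ and of $z$, under $q$ are at most $9^m$ times the corresponding Gaussian densities. Markov's inequality gives $\gamma(E^c)\le2\cdot9^{-m}$. Since $\int(p/\gamma)^2d\gamma\le3^m$, it follows that $p(E^c)\le(2\cdot3^{-m})^{1/2}$.

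The kernel $1_E\,q/\gamma$ is nonnegative, has rank at most $r$, and has row and column integrals at most $9^m$. By Schur's test, its operator norm is at most $9^m$, so its trace norm is at most $r9^m$. Operator norms multiply under tensor products. Hence (7) gives, for every $J\subseteq\{1,\dots,m\}$,
$$\Big|\int_Eq(x)\prod_{j\in J}\psi(x^{(j)})\,dx\Big|\le\min\{1,\;r9^mR^{-|J|}\}.\tag{8}$$

Given $x$, draw independent signs $\sigma_j$ with means $\psi(x^{(j)})$. The integrals in (8) are the Fourier coefficients of the law of $\sigma$ under $q$, restricted to the event $x\in E$. By Fourier inversion, the density of this restricted law with respect to uniform signs is at most
$$\sum_{i\le\delta m}\binom mi+r\,18^mR^{-\delta m}\le2e^{c_1^2m/64}.$$
Consider the event that $x\in E$ and $\sum_j\sigma_j\ge c_1m/4$. By Hoeffding's inequality, its probability under $q$ is at most $2e^{c_1^2m/64}e^{-c_1^2m/32}$. Under $p$, the signs are independent with mean at least $c_1/2$, so its probability is at least $1-e^{-c_1^2m/32}-p(E^c)$. For large $m_0$, the total variation distance is therefore at least $1/2$, and $H(p,q)\ge1/(2\sqrt2)>\epsilon$. Finally,
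$$\log R^{\delta m/2}\ge c_\kappa\,m\sqrt{d'}\log d'\ge c_\kappa'L(k_2).\qquad∎$$

### A.4 Proofs for nonnegative weights

If $\xi$ is Gaussian with covariance eigenvalues $\sigma_i$ and mean coordinates $\mu_i$ in the same eigenbasis, then
$$A(\xi,\gamma)=\prod_{i=1}^d\Big(\frac{2\sqrt{\sigma_i}}{1+\sigma_i}\Big)^{1/2}\exp\Big(-\frac{\mu_i^2}{4(1+\sigma_i)}\Big),\tag{9}$$
and every factor is at most one.

**Proof of Proposition 1(i).** Use the target of Lemma 9 with $\eta=1$. Let $\varphi(t)=\min\{e^{-t/2-1/4},\log d\}$. Then $\|f-\varphi(G)\sqrt\gamma\|\to0$ in probability, and $\mathbb E\varphi(\zeta)\le e^{-1/8}$. Call a Gaussian $\xi$ *visible* if $A(\xi,\gamma)\ge a:=(\log^2d/\sqrt d)^{d/4}$. We claim that, with probability $1-o(1)$,
$$\sup_{\xi\text{ visible}}\int\varphi(G)\,d\xi\le e^{-1/8}+o(1).\tag{10}$$

By (9), the covariance $\Sigma$ of a visible $\xi$ satisfies $(\det\Sigma)^{1/d}\ge\log^2d/(4\sqrt d)$. The covariance operator of $G$ on $L^2(\xi)$ has squared Hilbert–Schmidt norm
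$$\iint e^{-s^2|x-x'|^2}d\xi\,d\xi=\det(I+4s^2\Sigma)^{-1/2}\le\big(1+4s^2(\det\Sigma)^{1/d}\big)^{-d/2}\le e^{-c_\kappa\log^2d},$$
by Minkowski's determinant inequality. So $\int\varphi(G)d\xi$, as a function of the Gaussian entries of the $\Gamma_j$, has $\ell^2$-Lipschitz constant at most $(\log d)e^{-c_\kappa\log^2d/4}$. Its mean is $\mathbb E\varphi(\zeta)$. By Gaussian concentration, it exceeds its mean by $1/d$ with probability at most $e^{-d^5}$ for large $d$.

Again by (9), visible Gaussians have $|\mu|\le e^{d^2}$ and $e^{-d^2}\le\sigma_i\le e^{d^2}$. They therefore contain a $1/d$-net in total variation of size $e^{O(d^4)}$. A union bound over this net, together with $0\le\varphi\le\log d$, proves (10).

Fix a realization for which all these conclusions hold. For the stated range of $N$, we have $a\sqrt N\log d\to0$.

Let $q=\sum_iw_i\xi_i$ be a mixture, and let $q'$ be the sum of its visible terms. We have $\sum_i\sqrt{w_i}\le\sqrt N$, and $\gamma$ is visible. By subadditivity of the square root, Cauchy–Schwarz and (10),
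$$\int\varphi(G)\sqrt{\gamma q}\le\Big(\int\varphi(G)\gamma\int\varphi(G)q'\Big)^{1/2}+a\sqrt N\log d\le e^{-1/8}+o(1).$$

Now let $g=\sum_i\lambda_i\sqrt{\xi_i}$ have unit norm and nonnegative weights. Then $\sum_i\lambda_i^2\le1$, so $\sum_i\lambda_i\le\sqrt N$. If $\xi$ is visible, so is the Gaussian $\sqrt{\xi\gamma}/A(\xi,\gamma)$, because Hölder's inequality gives $\int\xi^{1/4}\gamma^{3/4}\ge A(\xi,\gamma)^{3/2}$. Applying (10) to these Gaussians,
$$\int\varphi(G)\sqrt\gamma\,g\le\big(e^{-1/8}+o(1)\big)\langle g,\sqrt\gamma\rangle+a\sqrt N\log d\le e^{-1/8}+o(1).$$
In both cases, replacing $\varphi(G)\sqrt\gamma$ by $f$ changes the left side by $o(1)$. The choice $q=\gamma$ attains the limit. ∎

**Proof of Proposition 1(ii).** Constants here depend on $\kappa$, $D$ and $\epsilon$. Let $O_t$ be the Ornstein–Uhlenbeck semigroup, which multiplies $\phi_\alpha$ by $e^{-t|\alpha|}$. By Lemma 6,
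$$\|f-\sqrt\gamma\,O_tF\|\le t(\mathbb EK^2)^{1/2}\le\epsilon/2$$
for $t=c/\sqrt d$ with a small $c\le1$. Let $o_t(x,y)$ be the symmetric kernel of $O_t$ with respect to $\gamma$, so that $o_t(\cdot,y)\gamma=\mathcal N(e^{-t}y,(1-e^{-2t})I)$. Each $o_t(\cdot,y)\sqrt\gamma$ is a positive multiple of an element of $\mathcal H$, with norm $o_{2t}(y,y)^{1/2}$. So $\sqrt\gamma\,O_tF$ is a nonnegative integral of elements of $\mathcal H$, with total weight
$$\tau=\int\big(o_{2t}(y,y)\gamma(y)\big)^{1/2}f(y)\,dy\le t^{-d/4}\int f\le d^{d/8}e^{O(d)}.$$
The last step uses $f(x)\le(\kappa/2\pi)^{d/4}e^{-|x-x_*|^2/(4\kappa)}$, where $x_*$ is the mode.

Let $\bar g_n$, $n\ge1$, be the UBVI iterate, and let $R_n=f-\langle f,\bar g_n\rangle\bar g_n$. Then
$$\|R_n\|^2=\langle R_n,f\rangle\le\tau\sup_{h\in\mathcal H}\langle R_n,h\rangle+\tfrac\epsilon2\|R_n\|.$$
While $\|R_n\|>\epsilon$, the chosen $h$ therefore has objective (1) at least $\epsilon^2/(4\tau)$. Projecting $f$ onto the span of $\bar g_n$ and $h$ lowers $\|R_n\|^2$ by the square of this objective.

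Both coefficients of this projection are nonnegative. They are positive multiples of $\langle R_n,h\rangle>0$ and of $\langle f,\bar g_n\rangle-\langle h,\bar g_n\rangle\langle f,h\rangle$, and $\langle f,\bar g_n\rangle\ge\langle f,\bar g_1\rangle\ge\langle f,h\rangle$. The full weight update thus does at least as well. After $2+16\tau^2/\epsilon^4$ iterations we have $\|R_n\|\le\epsilon$, and (3) completes the proof. ∎

**Proof of Proposition 2.** Let $U=(|x|^2-d)/\sqrt{2d}$, so that $p\propto e^{-U^2/4}\gamma$. The law of $U$ converges to $\mathcal N(0,1)$ under $\gamma$ and to $\mathcal N(0,2/3)$ under $p$. Also $p\le2\gamma$ for large $d$.

Real exponentials span a dense subspace of $L^2(\mathcal N(0,1))$. Choose $\sum_{i\le N(\epsilon)}a_ie^{t_i\zeta}$ within $\epsilon/2$ of $(3/2)^{1/4}e^{-\zeta^2/8}$ in that space. For each fixed $t$, the moment $\mathbb E_\gamma e^{tU}$ stays bounded as $d\to\infty$. By uniform integrability, $\|f-\sum_ia_ie^{t_iU}\sqrt\gamma\|\le\epsilon$ for large $d$. Each $e^{t_iU}\sqrt\gamma$ is then a multiple of the square root of an isotropic Gaussian, and (3) gives the first claim.

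For the second claim, let $E=\{|U|\le1\}$. Then $p(E)\to\Pr(|\zeta|\le\sqrt{3/2})>0.779$. Suppose a Gaussian $\xi$ has $A(\xi,\gamma)\ge e^{-cd}$. If $c$ is a small enough universal constant, (9) shows that at least $0.99d$ coordinates in its eigenbasis have $|\sigma_i-1|\le0.01$ and $|\mu_i|\le1$. The squares of these coordinates are independent, have bounded third moments, and have total variance at least $0.97\cdot2d$. Conditioning on the other coordinates and applying the Berry–Esseen theorem gives
$$\xi(E)\le\Pr\big(|\zeta|\le0.97^{-1/2}\big)+o(1)\le0.7.$$

In a mixture $q$ of $N\le e^{cd}$ Gaussians, let $q''$ be the sum of the terms whose Gaussians have affinity with $\gamma$ below $e^{-cd}$. Then
$$\int\min(p,q'')\le\int\sqrt{2\gamma q''}\le\sqrt{2N}e^{-cd}=o(1).$$
The total variation distance is at least $p(E)-\int_E\min(p,q)\ge0.079-o(1)$. ∎
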